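# Random Lassos: Staying In-Distribution Forever with a Model That Is Accurate Only on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised learning produces dynamics models that are accurate on average, but a controller that runs forever can be ruined by one wrong prediction. Can a dataset far too small to cover the region of density at least $c$ still keep a system in that region for all time? For deterministic systems, we show that it can. The controller draws one eventually periodic trajectory at random and tracks it. If the model is wrong on a fraction $\epsilon$ of the data and the data have conductance $\Phi$, the probability that model error *ever* causes a failure is $O(\epsilon\log(1/c)/\Phi)$. For smooth, locally stabilizable systems, which may be unstable, the state dimension replaces $\log(1/c)$. We prove matching lower bounds, extend the result to long-run reward, and give a version that needs no assumption on the data distribution. In contrast, learning a large invariant set, as a Lyapunov density model does, can require exponentially more data.

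## 1 Introduction

A controller built from logged data can be trusted only where the data are plentiful. Kang et al. (2022) turned this principle into a control objective: keep the state-action pair, at all times, where the data density is at least $c$. Their Lyapunov density model (LDM) encodes the largest control-invariant subset of that region, and an exact LDM achieves the objective.

An LDM must be learned, however, and learning controls only an average error. Their guarantee contains the regression error divided by $c$, which is typically exponentially small in the dimension. The usual alternative is the simulation lemma (Kearns & Singh, 2002). It multiplies the average error by the horizon, and says nothing when the horizon is infinite.

*Can a model that is accurate only on average keep a system in-distribution forever?* One might expect not. A policy that keeps moving through the data distribution eventually meets the unknown set where the model is wrong. A policy that settles on one fixed orbit may have settled inside that set.

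We show that both problems disappear if the controller randomizes *once*. It draws a lasso, meaning a path into a cycle, and follows it forever. A lasso relies on finitely many predictions, and a well-chosen distribution over lassos relies on no part of the data too heavily. Our main result is that the horizon in the simulation lemma can be replaced by
$$L\asymp\frac{\log(1/c)}{\Phi},$$
where $\Phi$ is the conductance of the data, and that nothing smaller is possible. In continuous state spaces, $\log(1/c)$ becomes the dimension times a logarithm of the regularity constants. For a finite model class $\mathcal F$, the statistical part of the lifetime failure probability is $O(L\log|\mathcal F|/n)$ after $n$ transitions.

We also show how to compete with the long-run reward of any behavior that the data cover. Finally, we show that a learned invariant set cannot achieve the same sample complexity: keeping half of the data can require $\Omega(1/c)$ samples.

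## 2 Related works

Many methods learn certificates of stability or invariance. Berkenkamp et al. (2017) use uniform error bounds and a discretization of the state space. Boffi et al. (2021) bound the probability that a certificate fails on a new trajectory of the system that generated the data. Koochakzadeh & Makin (2026) treat a new controller over a fixed horizon, given a coverage coefficient for that controller. Their invariance result holds outside a radius of order $U^{1/d}$, where $U$ bounds the average loss. In contrast, we bound the probability of any failure over an infinite horizon, with polynomial dependence on $d$.

Pessimistic offline RL competes with covered policies over finite or discounted horizons (Liu et al., 2020; Uehara & Sun, 2022). Our learning rule is their principle of optimizing against the worst plausible case. Average-reward results assume uniform mixing (Ozdaglar et al., 2023), a constant gain for every policy (Gabbianelli et al., 2024), or full coverage (Lee & Ryu, 2025), or they scale with the number of states (Zurek et al., 2025). These results allow stochastic dynamics, but do not bound the probability of ever failing. Our mixing condition concerns only the data, and mistakes may be irreversible. Work on compounding error in imitation learning compares the learner with an expert over a given horizon (Foster et al., 2024; Simchowitz et al., 2025; Zhang et al., 2025).

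Several of our tools are classical. Random paths that evade an adversary come from network interdiction (Washburn & Wood, 1995). Theorem 5.2 uses the rounding theorem of Seymour (1995) and Even et al. (1998). Lemmas A.3 and A.4 are a variant of the routing theorem of Leighton & Rao (1999), in a form that tolerates missing edges and controls path lengths. High-girth graphs are the standard obstruction to such theorems (see Bringmann et al., 2025). Our tracking step combines finite abstractions (Pola et al., 2008) with control contraction metrics (Manchester & Slotine, 2017). Periodic operation is familiar from economic MPC (Müller & Grüne, 2016).

## 3 Problem Formulation

The system $s_{t+1}=f(s_t,a_t)$ is unknown. We observe $n$ independent transitions $(z,f(z))$ with $z=(s,a)\sim P$. We know the initial distribution $\nu$, a reward $r$ with values in $[0,1]$, and an admissible set $\mathcal D\subseteq\mathcal S\times\mathcal A$. The intended $\mathcal D$ is the set where a density model is at least $c$, but any safety constraint can be included.

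Controllers may be randomized and history-dependent. When a controller $\pi$ runs on a system $g$, we write
$$\mathrm{Fail}_g(\pi)=\Pr\big[\exists t\ge0:(s_t,a_t)\notin\mathcal D\big],$$
$$J_g(\pi)=\mathbb E\Big[\mathbf 1\{\text{no failure}\}\,\liminf_{T\to\infty}\tfrac1T\textstyle\sum_{t<T}r(s_t,a_t)\Big].$$

Learning produces a confidence set $\mathcal V$ of systems with $f\in\mathcal V$. Each $g\in\mathcal V$ has an *error set* $B_g$, defined below. We call $\mathcal V$ **$\epsilon$-accurate** if $P(B_g)\le\epsilon$ for all $g\in\mathcal V$. We study
$$\delta^\star(\mathcal V)=\inf_\pi\sup_{g\in\mathcal V}\mathrm{Fail}_g(\pi).$$
The upper bounds hold in both of the following settings. The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only absolute constants.

**Discrete setting.** The spaces are countable and $|\mathcal D|\le1/c$, as holds for the $c$-superlevel set of any probability mass function. We set
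$$\mathcal D^\circ=\mathcal D,\qquad \alpha=0,\qquad B_g=\{z\in\mathcal D:g(z)\ne f(z)\},\qquad H=\log(16/c).$$

**Smooth setting.** Here $\mathcal S=\mathbb R^d$, $\mathcal A=\mathbb R^m$, and $r$ is 1-Lipschitz. There are constants $R,M>0$, $\kappa\ge1$ and $\alpha,\lambda\in(0,1]$ with the following properties.

1. Every $g\in\mathcal V$ has an $M$-Lipschitz Jacobian $\nabla g$.
2. There is a Borel *core* $\mathcal D^\circ$ in the ball of radius $R$ about the origin. Every point within distance $\alpha$ of a point of the core lies in $\mathcal D$.
3. There are norms $|\cdot|_s$ with $\|v\|\le|v|_s\le\kappa\|v\|$ and $|v|_{s'}\le(1+\kappa\|s-s'\|)|v|_s$. For each $z=(s,a)\in\mathcal D^\circ$ there is a matrix $K_z$ such that, for all $v$,
$$\|(v,K_zv)\|\le\kappa\|v\|,\qquad|\nabla f(z)(v,K_zv)|_{f(z)}\le(1-\lambda)|v|_s .$$

Condition 3 says that feedback can correct small deviations on the core. It allows open-loop instability, and it holds for every stabilizable linear system. The learner does not need to know the core, the norms or the gains. We set
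$$\theta=\frac{\lambda}{4\kappa^2},\qquad b=\min\Big\{\frac\alpha\kappa,\frac{\lambda}{2M\kappa^3}\Big\},\qquad\omega=\frac{\lambda b}{12\kappa},\qquad H=\log16+d\log\Big(1+\frac{4R}\omega\Big),$$
$$B_g=\{z\in\mathcal D^\circ:\ \|g(z)-f(z)\|>\omega/2\ \text{ or }\ \|\nabla g(z)-\nabla f(z)\|>\theta/2\}.$$
Section 6 bounds $P(B_g)$ by ordinary prediction error.

## 4 Background on LDMs

A set $\mathcal G\subseteq\mathcal S\times\mathcal A$ is *state-action control-invariant* if every $z\in\mathcal G$ admits an action $a'$ with $(f(z),a')\in\mathcal G$. The maximal LDM of Kang et al. (2022) is
$$G(s_0,a_0)=\min_{a_1,a_2,\dots}\ \max_{t\ge0}\ -\log P(s_t,a_t).$$
Its sublevel set at $-\log c$ is the largest invariant subset of $\{P\ge c\}$. Such a set protects every controller that respects it. This strength makes it expensive to learn.

**Proposition 4.1.** *For arbitrarily small $c$, there are a distribution $P$, uniform on a set $\mathcal D$ of size $1/c$, and a class $\mathcal F$ of $1/c$ systems with the following properties.*

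- *Every $f\in\mathcal F$ has an invariant subset of $\mathcal D$ of mass $1-c$, and is $(1/10,c)$-connected in the sense of Definition 5.3.*
- *Suppose that, for every $f\in\mathcal F$, a learner returns an invariant subset of $\mathcal D$ of mass at least $1/2$ with probability at least $3/4$. Then $n\ge1/(4c)$.*

*In the smooth setting, with absolute regularity constants and $\log|\mathcal F|=O(d)$, the same task can require $n=2^{\Omega(d)}$.*

The proof is in Appendix D. On the same classes, Corollary 6.2 gives a controller that never fails, with probability $0.99$, from $O(\log^2(1/c))$ or $O(d^2)$ samples.

## 5 Random Lassos

A *lasso controller* draws a finite path leading into a cycle, once, at time zero. It then follows that reference forever. In the smooth setting, the reference consists of transitions whose endpoints match up to distance $\omega$, and linear feedback tracks it.

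We first give a guarantee for an arbitrary data distribution. It depends on how many initial states can be made nonviable by deleting a little data.

**Definition 5.1 (Bottleneck profile).** Let $\rho(p)$ be the supremum of $\nu(Z)$ over Borel sets $Z\subseteq\mathcal S$ and $B\subseteq\mathcal S\times\mathcal A$ such that $P(B)\le p$ and no infinite trajectory of $f$ from $Z$ stays in $\mathcal D^\circ\setminus B$.

For the discrete set $\mathcal D=\{P\ge c\}$, the value $\rho(0)$ is the mass of initial states that the exact maximal LDM rejects.

**Theorem 5.2 (Arbitrary data).** *There is an absolute constant $A_0$ such that every $\epsilon$-accurate $\mathcal V$ satisfies*
$$\delta^\star(\mathcal V)\le\int_0^1\rho\Big(\frac{A_0\,\epsilon H\log H}{u}\Big)\,du .$$
*Conversely, in the discrete setting, suppose that some state has no admissible action and that $\mathcal V$ contains every $g$ with $P(B_g)\le\epsilon$. Then $\delta^\star(\mathcal V)\ge\rho(\epsilon)$.*

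In particular, $\delta^\star\le\eta+\rho(A_0\epsilon H\log H/\eta)$ for every $\eta\in(0,1)$. An error set at an unknown location is thus no worse, up to $\eta$, than a known obstacle that is larger by a factor $O(H\log H/\eta)$.

For data that mix, we obtain the exact rate.

**Definition 5.3 (Connected data).** For $\Phi\in(0,1]$ and $\beta\ge0$, the data are *$(\Phi,\beta)$-connected* if $\nu$ is the state marginal of $P$, no state has $\nu$-mass above $1/2$, and every Borel $X\subseteq\mathcal S$ satisfies
$$P\{(s,a)\in\mathcal D^\circ:\ s\in X,\ f(s,a)\notin X\}\ \ge\ \Phi\min\{\nu(X),1-\nu(X)\}-\beta.\tag{1}$$

**Example 5.4.** Let $P$ be the law of $(s_0,a_0)$ in a stationary behavior process, which need not be Markov. Suppose that $\mathbf 1_X(s_0)$ and $\mathbf 1_X(s_k)$ have correlation at most $1/2$ for every $X$. Then
$$k\Pr[s_0\in X,\,s_1\notin X]\ge\Pr[s_0\in X,\,s_k\notin X]\ge\tfrac12\nu(X)(1-\nu(X)).$$
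Hence (1) holds with $\Phi=1/(4k)$ and $\beta=1-P(\mathcal D^\circ)$. If $\beta>0$ and the process is ergodic, the behavior itself leaves the core almost surely.

**Theorem 5.5 (Main theorem).** *If the data are $(\Phi,\beta)$-connected and $\mathcal V$ is $\epsilon$-accurate, then a single lasso controller $\pi$ satisfies*
$$\sup_{g\in\mathcal V}\mathrm{Fail}_g(\pi)=O\Big(\frac{\beta+\epsilon H}{\Phi}\Big).$$

Known obstacles therefore cost a factor $1/\Phi$, and unknown ones cost $H/\Phi$. In the smooth setting, both theorems also hold under arbitrary additive disturbances of norm at most $\omega$ per step.

The proofs are in Appendix A. By the minimax theorem, we may assume that each transition has a known probability of being wrong. Treating these probabilities as lengths, we must find a short lasso from most initial states. For connected data, repeated bisection finds a state that is close to most others in both directions. Each bisection costs $O(\epsilon/\Phi)$, and there are $O(H)$ of them.

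## 6 Learning Random Lassos from Data

The controllers above are constructed using $f$ and $P$. Since they work simultaneously for all of $\mathcal V$, a learner that knows neither can match them.

> **Algorithm 1 (Randomized pessimism).**
> 1. Form a confidence set $\mathcal V$ from the transitions.
> 2. Choose a randomized controller that minimizes $\sup_{g\in\mathcal V}\mathrm{Fail}_g(\pi)$ to within $1/n$.
> 3. Draw its random seed once, and run it forever.

If $f\in\mathcal V$, the true failure probability is at most $\delta^\star(\mathcal V)+1/n$. The algorithm uses none of $\Phi$, $\beta$ or the stabilizing gains. We assume throughout that near-optimizers are selected measurably. It remains to bound $\epsilon$.

**Lemma 6.1.** *Consider the smooth setting.*

*(a) If $P$ has a density, then $P(B_g)\le P(g\ne f)$.*

*(b) Suppose that $P$ has a $C^1$ density $p$ with $\mathbb E_P(\partial_i\log p)^2\le I^2$ for each coordinate, and that $\|\nabla f\|,\|\nabla g\|\le\Lambda$. If $\mathbb E_P\|g-f\|^2\le\bar\epsilon^{\,2}$, then*
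$$P(B_g)\le\frac{4\bar\epsilon^{\,2}}{\omega^2}+\frac{8(d+m)(M+\Lambda I)\,\bar\epsilon}{\theta^2}.$$

Part (b) applies to any regression method that returns a confidence set of root-mean-square radius $\bar\epsilon$. With the regularity constants fixed, the lifetime failure probability is $O(\beta/\Phi)$ plus a constant times $d(d+m)\bar\epsilon/\Phi$. The exponent of $\bar\epsilon$ does not depend on the dimension.

**Corollary 6.2.** *Let $f$ belong to a finite class $\mathcal F$, and let $\mathcal V$ consist of the members that agree with the data. In the smooth setting, assume that $P$ has a density and that all members satisfy Condition 1. For $(\Phi,\beta)$-connected data, the probability that Algorithm 1 ever fails is*
$$O\Big(\frac\beta\Phi+\frac{H\log(2|\mathcal F|)}{\Phi\,n}\Big).$$
*The same bound can be achieved without knowing $\nu$.*

Both results are proved in Appendix B.

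## 7 Control with Random Lassos

A useful controller must also perform a task. A *$C$-covered comparator* is a distribution $\mu\le CP$ on $\mathcal D^\circ$ under which $s$ and $f(s,a)$ have the same law. It describes a long-run behavior with average reward $\mathbb E_\mu r$. It need not mix, and its states need not be reachable from one another.

**Theorem 7.1.** *Let the data be $(\Phi,\beta)$-connected, let $\mathcal V$ be $\epsilon$-accurate with $\epsilon\in(0,1]$, and let $\mu$ be $C$-covered. Fix $\eta\in(0,1/4]$ with $\beta\le\Phi\eta/(16C)$. There is a lasso controller $\pi$ such that, for all $g\in\mathcal V$,*
$$\mathrm{Fail}_g(\pi)\le\delta=O\Big(\frac\beta\Phi+\frac{C\epsilon\,(H+\log(C/\eta))}{\Phi\,\eta}\Big),\qquad J_g(\pi)\ge\mathbb E_\mu r-4\eta-2\alpha-\delta.$$
*Consequently,*
$$\sup_\pi\inf_{g\in\mathcal V}J_g(\pi)\ \ge\ \mathbb E_\mu r-O\Big(\sqrt{\frac{C\epsilon\,(H+\log(C/\epsilon))}{\Phi}}+\frac{C\beta}{\Phi}+\alpha\Big).$$

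The cycle follows the comparator for a long stretch and then returns to its start along a short path. Replacing Step 2 of Algorithm 1 by the maximization of $\inf_{g\in\mathcal V}J_g(\pi)$ attains the last bound, up to $1/n$, for all comparators at once. The proof is in Appendix C.

## 8 Lower Bounds

The factor $H/\Phi$ is necessary for every algorithm, whether or not it uses lassos. The following theorem is proved in Appendix D.

**Theorem 8.1.** *Let $c$ be below a small absolute constant, let $c^{1/10}\le\Phi\le1/80$, and put $L=\log(1/c)/\Phi$. The instances in (a) and (b) are discrete and have $\mathcal D=\{P\ge c\}$.*

*(a) Let $n,j$ be integers with $L\le n\le c^{-1/10}$ and $1\le j\le n$. There are $P$ and $\mathcal F$ with $\log|\mathcal F|=O(j\log n)$ such that, whichever member is the truth, $\mathcal F$ is $(j/n)$-accurate and the data are $(\Phi,j/n)$-connected. Every learner that knows $P$ and $\mathcal F$ and sees $n$ transitions fails on some member with probability*
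$$\Omega(\min\{1,\ Lj/n\}).$$

*(b) Let $6\le C\le c^{-1/10}$ and $c^{1/10}\le\epsilon\le1$. There are $P$, $r$ and $\mathcal V$ such that, whichever member is the truth, $\mathcal V$ is $\epsilon$-accurate, the data are $(\Phi,0)$-connected, and some $C$-covered comparator has reward $1$. Every controller satisfies*
$$\inf_{g\in\mathcal V}J_g(\pi)\le1-\Omega\big(\min\{1,\sqrt{C\epsilon L}\}\big).$$

*(c) With $c=2^{-d}$, the conclusions of (a) also hold in the smooth setting, for a $P$ with a density and with absolute constants $R,M,\kappa,\alpha,\lambda$.*

Parts (a) and (c) match Theorem 5.5 up to a constant, and match Corollary 6.2 up to a factor $\log n$. Part (b) matches the square-root term of Theorem 7.1 up to a constant. In (a), a controller that knew $f$ would fail with probability $O(j/(\Phi n))$, by Theorem 5.5 with $\epsilon=0$. The factor $\log(1/c)$ is therefore the cost of not knowing where the model is wrong.

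## 9 Discussion and Future Work

Average accuracy suffices to keep a deterministic system in-distribution forever, and the effective horizon is $\log(1/c)/\Phi$. The quantity $-\log c$, which indexes the level sets of an LDM, thus also measures how far model error compounds.

Our results are statistical. We do not give an algorithm that solves the planning problem in time polynomial in $d$. The guarantees average over the initial state and the controller's seed, and they allow only small disturbances. The reward lower bound is stated in terms of model accuracy, not sample size. Efficient samplers for lassos, and the remaining $\log n$ gap for finite classes, are natural next questions.

## A Appendix to Section 5

### A.1 Reduction to a finite graph

**Vertices.** We partition $\mathcal S$ into cells. In the discrete setting, each state that occurs in $\mathcal D$ is a cell, and the remaining states form one more cell. In the smooth setting, we partition the ball of radius $R$ into at most $(1+4R/\omega)^d$ Borel cells of diameter at most $\omega$, using a maximal $\omega/2$-separated set. The complement of the ball is one more cell.

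For connected data, we also arrange that every cell has $\nu$-mass at most $1/2$. At most one cell violates this. We split it by Borel-embedding $\mathcal S$ in $\mathbb R$ and cutting below, at and above a median of $\nu$. In all cases there are $N\le e^H$ cells.

**Edges.** In the discrete setting, the edges are the points of $\mathcal D$. In the smooth setting, they are the pieces of a finite Borel partition of $\mathcal D^\circ$ into nonempty sets of diameter at most
$$\zeta=\min\{\alpha,\ \theta/(4M),\ \omega/(2\theta)\},$$
on each of which the cells of $s$ and of $f(s,a)$ are constant.

An edge $e$ leads from the cell $e^-$ of $s$ to the cell $e^+$ of $f(s,a)$. It has mass $P(e)$, a fixed representative $z_e\in e$, and reward $r(e)=r(z_e)$. It is *bad for $g$* if $e\subseteq B_g$. The bad edges of any $g\in\mathcal V$ have total mass at most $\epsilon$.

**Lemma A.1 (Tracking).** *Let $e_0,e_1,\dots$ be a walk with no edge that is bad for $g$, and write $z_t=z_{e_t}=(x_t,u_t)$. From any $s_0\in e_0^-$, the feedback $a_t=u_t+K_{z_t}(s_t-x_t)$ keeps $(s_t,a_t)$ within distance $\alpha$ of $z_t$ on the system $g$, for all $t$. In the discrete setting, we use $a_t=u_t$ and obtain $(s_t,a_t)=z_t$.*

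*Proof.* In the discrete setting, $g(z_t)=f(z_t)=x_{t+1}$, and the claim follows.

In the smooth setting, $e_t$ contains a point outside $B_g$. On the $\zeta$-ball about that point, $\|\nabla g-\nabla f\|\le\theta/2+2M\zeta\le\theta$, and hence $\|g-f\|\le\omega/2+\theta\zeta\le\omega$. These bounds apply at $z_t$. Moreover, $\|f(z_t)-x_{t+1}\|\le\omega$, since the two points lie in one cell inside the ball.

Put $v_t=s_t-x_t$ and $y_t=(v_t,K_{z_t}v_t)$. We prove by induction that $|v_t|_{x_t}\le b$, which gives $\|y_t\|\le\kappa b\le\alpha$. Initially, $|v_0|_{x_0}\le\kappa\omega\le b$. Allowing a disturbance of norm at most $\omega$, Taylor's theorem gives
$$\|v_{t+1}-\nabla f(z_t)y_t\|\le\theta\kappa b+\tfrac12M\kappa^2b^2+3\omega.$$
Therefore
$$|v_{t+1}|_{x_{t+1}}\le(1+\kappa\omega)(1-\lambda)b+\kappa^2\theta b+\tfrac12M\kappa^3b^2+3\kappa\omega .$$
Each of $\kappa\omega b$, $\kappa^2\theta b$, $\frac12M\kappa^3b^2$ and $3\kappa\omega$ is at most $\lambda b/4$. The right side is thus at most $b$. ∎

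A *lasso* from a vertex $x$ is a simple path from $x$, possibly empty, followed by a simple cycle repeated forever. Its *gain* is the mean reward of the cycle. Suppose that a walk leads from $x$ to a nonempty closed walk with mean reward $y$. Decomposing the closed walk into simple cycles shows that the edges of these two walks contain a lasso from $x$ with gain at least $y$.

A *plan* assigns to each vertex a lasso from it or the symbol $\bot$. There are finitely many plans. Given a random plan, let $\sigma$ be the lasso assigned to an independent $x\sim\nu$.

A *weighting* is a function $w\ge0$ on edges with $\sum_eP(e)w(e)\le\epsilon$. Let $w(\sigma)$ be the sum of $w$ over the distinct edges of $\sigma$. We set $w(\bot)=\infty$ and $\mathrm{gain}(\bot)=1$.

**Lemma A.2 (Minimax).** *Suppose that every weighting $w$ admits a random plan with $\mathbb E\,\mathrm{gain}(\sigma)\ge y$ and $\mathbb E\min\{1,w(\sigma)\}\le\delta$. Then one lasso controller satisfies $\mathrm{Fail}_g\le\delta$ and $J_g\ge y-\delta-\alpha$ for all $g\in\mathcal V$.*

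*Proof.* The random plans with expected gain at least $y$ form a polytope. Let one player choose from this polytope, and let an adversary choose a set of edges of mass at most $\epsilon$. The first player loses if $\sigma=\bot$ or $\sigma$ meets that set.

Given a mixed strategy of the adversary, let $w(e)$ be the probability that it includes $e$. This is a weighting. By a union bound, the probability of losing is at most $\mathbb E\min\{1,w(\sigma)\}$, which can be made at most $\delta$. By von Neumann's minimax theorem, one random plan loses with probability at most $\delta$ against every set.

Apply this to the bad edges of $g$, and track $\sigma$ using Lemma A.1. Outside an event of probability at most $\delta$, the controller never fails and earns average reward at least $\mathrm{gain}(\sigma)-\alpha$. ∎

### A.2 Proof of Theorem 5.2

We use the following theorem of Seymour (1995), in the weighted form of Even et al. (1998).

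> Consider a directed graph with at most $N'$ vertices, where $N'\ge16$, with nonnegative edge capacities $P$ and lengths $w$. If every directed cycle has length at least $u>0$, then some set of edges that meets every cycle has capacity $O(\log N'\log\log N')\sum_eP(e)w(e)/u$.

The statement covers multigraphs. Loops can be deleted directly, and parallel edges can be merged by adding their capacities and keeping the least length.

Fix a weighting $w$. Let $t(x)$ be the least weight of a lasso from $x$, with $t(x)=\infty$ if there is none, and put $U_\tau=\{x:t(x)>\tau\}$. Fix $u\in(0,1)$.

Every cycle inside $U_{u/2}$ is a lasso from its own vertices, so its weight exceeds $u/2$. Hence there is a set $F_1$ of edges, of mass $O(\epsilon H\log H/u)$, that meets all these cycles.

Next, every edge satisfies $t(e^-)\le w(e)+t(e^+)$. So $e$ leaves $U_\tau$ only if $t(e^+)\le\tau<t(e^+)+w(e)$. Averaging over $\tau\in[u/2,u]$, we find a $\tau$ for which the set $F_2$ of edges leaving $U_\tau$ has mass at most $2\epsilon/u$.

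An infinite walk from $U_\tau$ that avoids $F_2$ stays in $U_\tau\subseteq U_{u/2}$. It contains a cycle, and so meets $F_1$. Every trajectory of $f$ in $\mathcal D^\circ$ induces a walk. Hence Definition 5.1 applies, with $B$ the union of the edges in $F_1\cup F_2$, and gives
$$\nu(U_u)\le\nu(U_\tau)\le\rho(A_0\epsilon H\log H/u).$$
The plan that chooses lightest lassos has $\mathbb E\min\{1,w(\sigma)\}=\int_0^1\nu(U_u)\,du$. Lemma A.2 with $y=0$ proves the upper bound.

For the converse, take $Z$ and $B$ as in Definition 5.1 with $P(B)\le\epsilon$. Let $g$ agree with $f$, except that it sends $B$ to a state with no admissible action. Then $g\in\mathcal V$, and every controller fails on $g$ from every state of $Z$. ∎

### A.3 Proof of Theorem 5.5

For connected data, (1) holds for every set $X$ of vertices. Also, the edges with $e^-\in X$ have total mass at most $\nu(X)$.

Fix a weighting $w$ and a number $h\ge0$. Let $\mathrm{dist}$ be the directed distance for the lengths $h+w(e)$, and let $\mathrm{dist}_w\le\mathrm{dist}$ be the distance for the lengths $w(e)$. Distances between sets are minima over pairs. We need $h>0$ only in Appendix C.

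**Lemma A.3 (Large sets are close).** *Let $q\in(0,1/2]$ and $\beta\le\Phi q/2$. If $\nu(X),\nu(Y)\ge q$, then*
$$\mathrm{dist}(X,Y)\le\Delta(q):=\frac{12h\log(1/q)+4\epsilon/q}{\Phi}.$$

*Proof.* Since $h\le2h\log(1/q)/\Phi$, we may assume that $\mathrm{dist}(X,Y)>h$. Take any finite $T$ with $h<T<\mathrm{dist}(X,Y)$. Put $\varphi=\mathrm{dist}(X,\cdot)$, $v(t)=\nu\{\varphi\le t\}$ and $\psi(t)=\min\{v(t),1-v(t)\}$. Then $\psi\ge q$ on $[0,T]$.

Let $t\in[h,T]$. An edge leaving $\{\varphi\le t\}$ satisfies either
$$t-h<\varphi(e^-)\le t\qquad\text{or}\qquad\varphi(e^-)+h\le t<\varphi(e^-)+h+w(e).$$
Let $u(t)$ be the total mass of edges of the second kind, so that $\int u\le\epsilon$. By (1) and $\beta\le\Phi\psi(t)/2$,
$$\tfrac12\Phi\psi(t)\le v(t)-v(t-h)+u(t).$$
Outside a set of $t$ of measure at most $4\epsilon/(\Phi q)$, we have $u(t)\le\Phi q/4$. For these $t$,
$$v(t)-v(t-h)\ge\Phi\psi(t)/4.$$

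Put $l=\log(v/(1-v))$, which is nondecreasing. If $v(t)\le1/2$, the last inequality gives $v(t-h)\le(1-\Phi/4)v(t)$. Otherwise it gives $1-v(t-h)\ge(1+\Phi/4)(1-v(t))$. In both cases, $l(t)-l(t-h)\ge\Phi/5$. Since $|l|\le\log(1/q)$,
$$\frac\Phi5\Big(T-h-\frac{4\epsilon}{\Phi q}\Big)\le\int_h^T\big(l(t)-l(t-h)\big)\,dt=\int_{T-h}^Tl-\int_0^hl\le2h\log(1/q).$$
Thus $T\le\Delta(q)$, which proves the lemma. ∎

**Lemma A.4 (Hub).** *Suppose that $\beta\le\Phi/16$, and put*
$$D_0=(1+\lceil\log_2N\rceil)\,\Delta(1/8)=O\big((h+\epsilon)H/\Phi\big).$$
*There is a vertex $o$ such that $\{\mathrm{dist}(o,\cdot)\le D_0\}$ and $\{\mathrm{dist}(\cdot,o)\le D_0\}$ each have mass at least $7/8$. Moreover,*
$$\mathbb E_{x\sim\nu}\min\{1,\mathrm{dist}_w(x,o)\}\le D_0+(\beta+\epsilon)/\Phi.\tag{2}$$

*Proof.* Write $\Delta=\Delta(1/8)$. Call a set $Z$ *$t$-central* if $\nu\{\mathrm{dist}(Z,\cdot)\le t\}\ge7/8$.

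If $\nu\{\mathrm{dist}(Z,\cdot)\le t\}\ge1/8$, then $Z$ is $(t+\Delta)$-central. Indeed, otherwise the sets $\{\mathrm{dist}(Z,\cdot)\le t\}$ and $\{\mathrm{dist}(Z,\cdot)>t+\Delta\}$ would contradict Lemma A.3.

In particular, every $Z$ with $\nu(Z)\ge1/8$ is $\Delta$-central. If a $t$-central set is split into two halves, the radius-$t$ ball of one half has mass at least $7/16$. That half is therefore $(t+\Delta)$-central. After at most $\lceil\log_2N\rceil$ bisections, we reach a single $D_0$-central vertex.

So every set of mass at least $1/8$ contains a $D_0$-central vertex, and the vertices that are not $D_0$-central have mass below $1/8$. Lemma A.3 bounds both $\mathrm{dist}(X,Y)$ and $\mathrm{dist}(Y,X)$, so the same argument applies to distances towards a set. Some vertex $o$ therefore has both properties.

For $t\ge D_0$, the set $X_t=\{\mathrm{dist}_w(\cdot,o)>t\}$ has mass at most $1/8$. An edge leaves it only if
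$$\mathrm{dist}_w(e^+,o)\le t<\mathrm{dist}_w(e^+,o)+w(e).$$
Integrating (1) over $t\in[D_0,D_0+1]$ gives $\Phi\int_{D_0}^{D_0+1}\nu(X_t)\,dt\le\beta+\epsilon$. This implies (2). ∎

To prove Theorem 5.5, we may assume that $\beta\le\Phi/16$. Take $h=0$. The vertices within distance $D_0$ of $o$ in both directions have mass at least $3/4$. Since $\nu(o)\le1/2$, one of them differs from $o$. There is therefore a nonempty closed walk through $o$ of weight at most $2D_0$.

Send each vertex to $o$ along a lightest path and then around this walk, using $\bot$ if no path exists. By (2), the resulting plan satisfies
$$\mathbb E\min\{1,w(\sigma)\}\le3D_0+(\beta+\epsilon)/\Phi=O\big((\beta+\epsilon H)/\Phi\big).$$
Lemma A.2 with $y=0$ completes the proof. ∎

## B Appendix to Section 6

**Proof of Lemma 6.1.** Put $\xi=g-f$.

For (a), a $C^1$ function has zero Jacobian at almost every point of its zero set. Hence $B_g\subseteq\{g\ne f\}$ up to a Lebesgue-null set.

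For (b), we have $\|\partial_i\xi\|\le2\Lambda$, and $\|\partial_i^2\xi\|\le2M$ almost everywhere. The function $p\langle\xi,\partial_i\xi\rangle$ is locally Lipschitz and integrable. Its derivative in direction $i$ is
$$p\|\partial_i\xi\|^2+p\langle\xi,\partial_i^2\xi\rangle+(\partial_ip)\langle\xi,\partial_i\xi\rangle.$$
This derivative is integrable, so its integral is zero. By Cauchy–Schwarz, $\mathbb E_P\|\partial_i\xi\|^2\le2(M+\Lambda I)\bar\epsilon$. Summing over the $d+m$ coordinates bounds $\mathbb E_P\|\nabla\xi\|^2$. Markov's inequality, applied to $\|\xi\|^2$ and to $\|\nabla\xi\|^2$, gives the claim. ∎

**Proof of Corollary 6.2.** Let $\epsilon=\max_{g\in\mathcal V}P(g\ne f)$. A union bound gives $\Pr[\epsilon>x]\le|\mathcal F|e^{-nx}$, so $\mathbb E\epsilon\le(1+\log|\mathcal F|)/n$. The set $\mathcal V$ is $\epsilon$-accurate, by Lemma 6.1(a) in the smooth case. Taking expectations in Theorem 5.5 proves the bound.

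If $\nu$ is unknown, form $\mathcal V$ from half of the data. Let $\Sigma$ be the multiset consisting of $s_0$ and the states in the other half, and put $k=|\Sigma|$. Run Step 2 with the empirical distribution of $\Sigma$ in place of $\nu$.

Condition on $\mathcal V$. By exchangeability, the true failure probability equals the expected average failure probability over starts in $\Sigma$. Up to $1/n$, this is at most
$$\mathbb E\max_{g\in\mathcal V}\frac1k\sum_{s\in\Sigma}\mathrm{Fail}_g(\pi^\star\mid s_0=s),$$
where $\pi^\star$ is the controller of Theorem 5.5. For each $g$, the summands are independent, lie in $[0,1]$, and have mean at most $\delta=\sup_g\mathrm{Fail}_g(\pi^\star)$. The exponential of their sum has mean at most $e^{(e-1)k\delta}$. By Jensen's inequality, the display is at most $(e-1)\delta+\log|\mathcal F|/k$. ∎

## C Appendix to Section 7

**Proof of Theorem 7.1.** Fix a weighting $w$, and put $q=\eta/C$ and $h=\epsilon/q$. Lemmas A.3 and A.4 apply. Choose $L'\ge1$ with
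$$D_0+\Delta(q)\le hL',\qquad L'=O\big((H+\log(C/\eta))/\Phi\big).$$
By Lemma A.3, each of the sets $\{\mathrm{dist}(o,\cdot)>hL'\}$ and $\{\mathrm{dist}(\cdot,o)>hL'\}$ has $\nu$-mass below $q$. A path of length at most $hL'$ has at most $L'$ edges and has $w$-weight at most $hL'$.

The comparator induces a distribution on edges with $\mu(e)\le CP(e)$. Its tail and head marginals are equal and are at most $C\nu$. Since edges have diameter at most $\alpha$, we also have $\sum_e\mu(e)r(e)\ge\mathbb E_\mu r-\alpha$.

Because the marginals agree, there is a stationary Markov walk $e_1,\dots,e_T$ with each $e_i\sim\mu$. Take $T=\lceil L'/\eta\rceil$, and let $E$ be the event
$$\mathrm{dist}(o,e_1^-)\le hL'\quad\text{and}\quad\mathrm{dist}(e_T^+,o)\le hL'.$$
Then $\Pr(E)\ge1-2Cq=1-2\eta\ge1/2$. Draw the walk conditionally on $E$, and close it through $o$ with shortest paths.

The expected $w$-weight of this closed walk is at most
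$$2hL'+2TC\epsilon=O(C\epsilon L'/\eta).$$
Let $\bar r\in[0,1]$ be the mean reward of $e_1,\dots,e_T$. Then
$$\mathbb E[\bar r\mid E]\ge\mathbb E[\bar r\,\mathbf 1_E]\ge\mathbb E_\mu r-\alpha-2\eta.$$
The closed walk has mean reward at least $\bar r\,T/(T+2L')\ge\bar r-2\eta$.

Send each vertex to $o$ along a path of least $w$-weight and then around the closed walk, using $\bot$ if no path exists. By (2), this random plan satisfies
$$\mathbb E\min\{1,w(\sigma)\}=O(\beta/\Phi+C\epsilon L'/\eta),\qquad\mathbb E\,\mathrm{gain}(\sigma)\ge\mathbb E_\mu r-\alpha-4\eta.$$
Lemma A.2 proves the first claim.

For the second claim, take
$$\eta=\max\Big\{\sqrt{C\epsilon(H+\log(C/\epsilon))/\Phi},\ 16C\beta/\Phi\Big\}.$$
The claim is trivial if $\eta>1/4$. Otherwise $\eta\ge\epsilon$, so $\log(C/\eta)\le\log(C/\epsilon)$ and $\delta=O(\eta)$. ∎

## D Appendix to Sections 4 and 8

### D.1 The base system

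We use the following result of Lubotzky, Phillips & Sarnak (1988). For every large prime $p\equiv1\pmod4$, there is a connected 6-regular graph with $v\in[p^3/3,p^3]$ vertices, second largest eigenvalue at most $2\sqrt5$, and girth at least $2\log_5p$. Such primes occur in every interval $[x,2x]$ with $x$ large, so $v$ can be prescribed up to a constant factor.

Put $\ell=\lceil\log_5p\rceil$, which is less than the girth. By the eigenvalue bound, every set $U$ of at most $v/2$ vertices has at least $(3-\sqrt5)|U|\ge3|U|/4$ boundary edges.

Orient the graph along an Euler tour, and subdivide each arc into a path of $k$ edges. Call the result $\Gamma$. Its vertices are states, its edges are the admissible pairs, and $P$ is uniform on the $3vk$ edges. Let $f_\emptyset$ follow the edges. Let $f_B$ do the same, except that it sends each edge in $B$ to a state $\dagger$ with no admissible action. Inadmissible pairs also lead to $\dagger$.

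**Lemma D.1.** *The system $f_\emptyset$ is $(1/(10k),0)$-connected, and $f_B$ is $(1/(10k),P(B))$-connected. Suppose that each state is augmented with a second coordinate, and that the data draw its current and next values independently from one fixed distribution. Then the same statements hold with $1/(40k)$.*

*Proof.* In-degrees equal out-degrees, so equally many edges cross any cut $X$ in the two directions. By taking complements, we may assume that the set $U$ of original vertices in $X$ has $|U|\le v/2$.

Let $J$ be the number of subdivided arcs that have vertices on both sides of the cut. Then $J\ge3|U|/4$, and at least $J/2$ edges leave $X$. At most $k(J+3|U|)\le5kJ$ edges have their tail in $X$. So the mass leaving $X$ is at least $\nu(X)/(10k)$. Redirecting $B$ removes at most $P(B)$ from any cut.

For a set $X$ of augmented states, let $\chi(y)$ be the conditional probability of $X$ given the vertex $y$. Form $X'$ by including each vertex $y$ independently with probability $\chi(y)$. Since $\Gamma$ has no loops, the mass leaving $X$ equals the expected mass leaving $X'$. This is at least $\mathbb E[\nu(X')(1-\nu(X'))]/(10k)$. Furthermore,
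$$\mathbb E[\nu(X')(1-\nu(X'))]=\nu(X)(1-\nu(X))-\sum_y\nu(y)^2\chi(y)(1-\chi(y))\ge\tfrac12\nu(X)(1-\nu(X)).$$
The last step uses $\nu(y)\le1/2$ and the concavity of $x(1-x)$. Finally, $x(1-x)\ge\frac12\min\{x,1-x\}$. ∎

For Theorem 8.1, we take $k=\lfloor1/(80\Phi)\rfloor$ and $v\asymp c^{-1/3}$. Then $k\ell\asymp L$ and $k\ell\le L$, and each edge has mass at least $c$.

### D.2 Proof of Theorem 8.1(a)

**The class.** Let $A$ be a large absolute constant and put $K=\lceil An/k\rceil$. Then $A\ell\le K\le\sqrt v$ when $c$ is small. Color the original arcs independently and uniformly with $K$ colors.

There are $v3^\ell\le375^\ell$ directed walks of $\ell$ arcs, and each consists of distinct arcs. A given walk has fewer than $\ell/2$ colors with probability at most $2^\ell(\ell/K)^{\ell/2}\le(4/A)^{\ell/2}$. A given color is used more than $6v/K$ times with probability at most $e^{-v/K}$. By a union bound, we can fix a coloring for which none of these events occurs.

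The *type* of an edge of $\Gamma$ is the color of its arc together with its position in that arc. There are $Q=Kk\in[An,(A+1)n]$ types, each of mass at most $2/Q$. Let $\mathcal F$ consist of the systems $f_B$ for which $B$ is given by $j$ types.

Then $\log|\mathcal F|\le j\log Q=O(j\log n)$. Any two members differ on mass at most $4j/Q\le j/n$. Connectivity follows from Lemma D.1.

**The data reveal little.** Draw the $j$ bad types uniformly at random. A walk of $\ell$ arcs contains between $k\ell/2$ and $k\ell$ types, of total mass at most $2k\ell/Q$. By the binomial tail bound, at least $k\ell/4$ samples fall in these types with probability at most
$$(8en/Q)^{k\ell/4}\le(8e/A)^{\ell/4}.$$
Hence, with probability at least $3/4$, every such walk contains at least $k\ell/4$ unsampled types.

The expected number of sampled bad types is at most $jn/Q\le j/A$. So, with probability at least $3/4$, at least $j/2$ bad types are unsampled. Both events are determined by the data, and they hold together with probability at least $1/2$.

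**Every controller is exposed.** Condition on data for which both events hold. The unsampled bad types form a uniformly random subset of the unsampled types.

Consider the trajectory that the learned controller would follow on $f_\emptyset$. Given the data, it is independent of $B$. The true trajectory agrees with it until it first uses an edge of $B$, and then fails. The trajectory on $f_\emptyset$ either leaves $\mathcal D$ or traverses $\ell$ consecutive arcs. The conditional failure probability is therefore at least
$$1-\Big(1-\frac{k\ell}{4Q}\Big)^{j/2}=\Omega(\min\{1,Lj/n\}).\qquad∎$$

### D.3 Proof of Theorem 8.1(b)

Put $W=\lceil4/(C\epsilon)\rceil$. The states are $\dagger$ and the pairs $(y,i)$, where $y$ is a vertex of $\Gamma$ and $i\in\mathbb Z_W$. There are two kinds of admissible pairs.

- A *move* takes $(y,i)$ to $(y',i')$, for any edge $y\to y'$ and any $i'$. It has reward $0$.
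- A *turn* takes $(y,i)$ to $(y,i+1)$. It has reward $1$.

With probability $1-3/C\ge1/2$, the distribution $P$ draws a uniform move. Otherwise it draws the turn at $(y,i)$, where $y$ follows the state marginal of $\Gamma$ and $i$ is uniform. By the parameter ranges, every admissible pair has mass at least $c$. By Lemma D.1, the moves alone make the data $(1/(80k),0)$-connected.

Split the vertices of $\Gamma$ into two parts, each of mass between $1/3$ and $2/3$. A member of $\mathcal V$ chooses one part and, for each $y$ in that part, redirects one turn over $y$ to $\dagger$. Two members differ on mass at most $4/(CW)\le\epsilon$. The turns over the other part have mass at least $1/C$. Conditioning $P$ on them gives a $C$-covered comparator with reward $1$.

Draw the part and the redirected turns uniformly and independently. Consider the controller's trajectory when nothing is redirected. We may assume that it stays in $\mathcal D$, since otherwise it earns nothing. Suppose that it uses $T$ distinct turns in total, with $T_y$ of them over $y$.

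One of the two parts contains at least $T/2$ of these turns. The trajectory therefore meets a redirected turn with probability at least
$$\tfrac12\big(1-e^{-T/(2W)}\big)=\Omega(\min\{1,T/W\}).$$
If $T\ge W$, the expected loss of reward is $\Omega(1)$.

If $T<W$, every run of consecutive turns over $y$ has length at most $T_y$. Any $k\ell$ consecutive moves start at distinct vertices of $\Gamma$, by the girth bound. The long-run average reward is thus at most $T/(T+k\ell)$. The expected loss is at least
$$\max\Big\{\Omega(T/W),\ \frac{k\ell}{T+k\ell}\Big\}=\Omega\big(\min\{1,\sqrt{k\ell/W}\}\big)=\Omega\big(\min\{1,\sqrt{C\epsilon L}\}\big).$$
Averaging over the trajectory completes the proof. ∎

### D.4 Proof of Theorem 8.1(c)

A maximal $7$-separated subset of the radius-$14$ ball in $\mathbb R^d$ has at least $2^d$ points, by comparing volumes. Choose one that contains the origin, and assign distinct nonzero points $x_y$ to the vertices $y$ of $\Gamma$.

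Write actions as $(a^0,a')\in\mathbb R\times\mathbb R^d$. Put $z_e=(x_{e^-},7i_e,0)$, where $i_e\in\{0,1,2\}$ numbers the edges that share a tail. The points $z_e$ are $7$-separated. Fix a smooth function $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, and define
$$f_B(z)=\sum_{e\notin B}\chi(\|z-z_e\|)\,(x_{e^+}+a').$$
The summands have disjoint supports, so the Jacobian is Lipschitz with an absolute constant.

Let $\mathcal D^\circ$ and $\mathcal D$ be the unions of the closed balls of radius $1$ and $2$ about the points $z_e$. On the core, $f_B$ does not depend on the state to first order. The smooth assumptions therefore hold with $R=21$, $\alpha=\kappa=\lambda=1$, Euclidean norms, and $K_z=0$.

Let $P$ be the law of $z_e+(\xi,\xi^0,\xi')$, where $e$ is uniform and the three perturbations are independent of $e$ and of each other. Take $\xi$ and $\xi'$ uniform on the ball of radius $1/2$, and $\xi^0$ uniform on $[-1/2,1/2]$. For $e\notin B$, the next state is $x_{e^+}+\xi'$. The augmented case of Lemma D.1 gives connectivity.

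A sample reveals about $B$ only whether its own edge belongs to $B$. An admissible pair in the ball of $e\notin B$ leads to within distance $2$ of $x_{e^+}$, so admissible trajectories follow walks in $\Gamma$. A pair in the ball of $e\in B$ leads to the origin, which has no admissible action. The proof in Section D.2 now applies unchanged. ∎

### D.5 Proof of Proposition 4.1

Take $k=1$ and $c=1/(3v)$, and let $\mathcal F=\{f_{\{e\}}:e\text{ an edge of }\Gamma\}$. Lemma D.1 gives connectivity. Every vertex has out-degree $3$, so $\mathcal D\setminus\{e\}$ is invariant under $f_{\{e\}}$. No invariant subset of $\mathcal D$ contains $e$.

Draw $e$ uniformly. With probability at least $1-nc$, it is not sampled, and the data coincide with those generated by $f_\emptyset$. The learner's output on the data of $f_\emptyset$ is independent of $e$. Whenever that output has mass at least $1/2$, it contains $e$ with probability at least $1/2$. The success probability is therefore at most $nc+1/2$, which forces $n\ge1/(4c)$.

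For the smooth statement, use the embedding of Section D.4 with $v\asymp2^{d/3}$. A set of mass at least $1/2$ meets at least half of the balls, while an invariant subset of $\mathcal D$ cannot meet the ball of $e$. The same argument gives $n\ge3v/4=2^{\Omega(d)}$. ∎
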